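# A Complete Hierarchy of Lyapunov Criteria for Slip-Free Grid Synchronization of the Second-Order PLL-Based VSC Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—A voltage source converter (VSC) synchronized by a phase-locked loop (PLL) may lose synchronism after a grid fault. For the second-order model of this process, Zhang, Zhang and Cai gave a sufficient stability criterion based on one Lyapunov function (LF). This paper extends it to a hierarchy of criteria that is necessary and sufficient, under their parameter assumptions and for initial angles between the two adjacent saddles. Using $N$ elementary LFs on each side of the equilibrium, inner and outer estimates of the region of attraction (ROA) are obtained without simulation. A state returns to the equilibrium if and only if it passes the inner test for some $N$. The area between the estimates tends to zero, and is $O(N^{-2})$ for fixed parameters in the inverter and STATCOM modes. A single logarithmic LF is also given for the inverter mode. As the small-signal stability limit is approached at a nonzero equilibrium angle, the fraction of the ROA that it certifies tends to 3/4. This fraction tends to zero for every LF that is quadratic in the frequency state and remains smooth and nondegenerate at the limit.

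## I. INTRODUCTION

The grid-synchronization stability (GSS) of a PLL-based VSC is described by a swing equation whose damping changes sign with the angle. The equal-area criterion (EAC) and the classical energy function (EF) [2] neglect this damping, so they can accept unstable states. Keeping to the region of positive damping [3] is safe but conservative. Zhang, Zhang and Cai [1] absorbed the damping into an analytical LF and obtained a rigorous criterion. It is only sufficient, and it rejects a stable case in their own example.

Several methods have since reduced this conservativeness. An LF with an enlarged stable region is given in [4]. Trajectories or damping work are approximated in [6] and [7], and the recent EF of [9] also approximates a path-dependent term. LFs can be computed by the Zubov method [8], by sum-of-squares programming [10], or by general numerical constructions [15]. The nature of the exact boundary is known as well: it consists of saddle separatrices or of a unique limit cycle [4], [5], [13], and it can be traced by backward numerical integration. To the author's knowledge, however, no explicit analytical criterion for this model has been proved to recover the exact ROA.

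This paper provides such a criterion for initial angles between the adjacent saddles, together with a matching instability test (Theorem 1). Its simplest members are two closed-form tests (Theorem 2). The approach is to regard the integrated damping as a function of the potential energy and to bound it by polygons, each side of which has an elementary LF.

Several tools are borrowed. The change of variable is Filippov's [11], the comparison argument is of Chaplygin type, and the exponential first integral is familiar from canard theory [14]. Appendix B adapts Zhang Zhifen's uniqueness argument [12], whose monotonicity hypothesis is the concavity used below. Uniqueness of the limit cycle is not claimed as new.

## II. SYSTEM MODELING AND DAMPING PROFILES

### A. The GSS Model and Its Equilibria

The dimensionless model of [1] is

$$\frac{d\delta}{d\tau}=\gamma(m-\sin\delta)+x,\qquad \frac{dx}{d\tau}=(m-\sin\delta)+hx, \tag{1}$$

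where $\delta$ is the PLL angle relative to the grid and $x$ is the integrator (frequency) state. The inverter, STATCOM and rectifier modes have $h>0$, $h=0$ and $h<0$, respectively. It is assumed throughout that

$$|m|<1,\qquad \gamma>0,\qquad \gamma h<1,\qquad h<h_c=\gamma\sqrt{1-m^2}. \tag{2}$$

This includes all parameters allowed in [1]. Put $\delta_s=\arcsin m$, $\varepsilon=1-\gamma h$, and

$$f=\sin\delta-m,\quad F=\gamma f-h(\delta-\delta_s),\quad U=\varepsilon\int_{\delta_s}^{\delta}f,\quad y=x-h(\delta-\delta_s).$$

The change from $x$ to $y$ preserves area and gives

$$v:=\frac{d\delta}{d\tau}=y-F(\delta),\qquad \frac{dy}{d\tau}=-\varepsilon f(\delta). \tag{3}$$

The stable equilibrium point (SEP) is $(\delta_s,0)$. The adjacent saddles have angles $\delta_\sigma=\sigma\pi-\delta_s$ and potentials $U_\sigma=U(\delta_\sigma)$, where $\sigma=\pm$.

Let $S$ be the strip $\delta_-<\delta<\delta_+$. In this paper the ROA is the set $\Omega$ of states in $S$ that converge to $(\delta_s,0)$. Appendix A shows that their trajectories never leave $S$, so no cycle is slipped.

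In this notation the LF of [1] is $V=U+y^2/2$. Its critical value satisfies $V_{\rm cr}\le U_\pm$, and $dV/d\tau\le0$ in $S$ wherever $V\le V_{\rm cr}$. Open sets are used below, since for $h=0$ the level $V=V_{\rm cr}$ contains a saddle.

### B. Damping Profiles

Apart from the SEP, the strip is the union of the two halves

$$S_\sigma=\{\sigma(\delta-\delta_s)>0\}\cup\{\delta=\delta_s,\ \sigma y>0\}.$$

On $S_\sigma$, take $U$ and $s=\sigma y$ as coordinates. Define the *damping profile* on $[0,U_\sigma]$ by $\varphi_\sigma(U(\delta))=\sigma F(\delta)$. Then (3) becomes

$$\frac{ds}{d\tau}=-\varepsilon|f|,\qquad \frac{dU}{ds}=\varphi_\sigma(U)-s. \tag{4}$$

Differentiation gives

$$\varphi_\sigma'=\frac{\gamma\cos\delta-h}{\varepsilon|f|},\qquad \varphi_\sigma''=-\frac{\gamma-\gamma m\sin\delta-h\cos\delta}{\varepsilon^2|f|^3}. \tag{5}$$

Two properties follow:

i. $\varphi_\sigma(0)=0$ and $\varphi_\sigma'(0+)=+\infty$.

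ii. If $|h|<h_c$, both profiles are strictly concave, because $\sqrt{\gamma^2m^2+h^2}<\gamma$. Under (2), this covers the inverter and STATCOM modes.

## III. LYAPUNOV FUNCTIONS AND STABILITY CRITERIA

A *polygon* is a continuous function $\psi$ on $[0,U_\sigma]$ with nodes $0=w_0<\dots<w_N=U_\sigma$, such that $\psi=\mu_j+\lambda_jU$ on the cell $[w_{j-1},w_j]$. It is *lower* if $\psi\le\varphi_\sigma$ and *upper* if $\psi\ge\varphi_\sigma$. The function attached to cell $j$ is

$$V_j(U,s)=Ue^{-\lambda_j(s-\mu_j)}+\int_0^{s-\mu_j}te^{-\lambda_jt}\,dt. \tag{6}$$

For $\lambda_j=\mu_j=0$ it is the LF of [1]. By (4), inside the cell

$$\frac{dV_j}{d\tau}=-\varepsilon|f|\,e^{-\lambda_j(s-\mu_j)}\,[\varphi_\sigma(U)-\psi(U)]. \tag{7}$$

Thus $V_j$ cannot increase for a lower polygon and cannot decrease for an upper one, whatever the sign of the damping. For fixed $U$, the derivative $\partial V_j/\partial s$ has the sign of $s-\psi(U)$. The minimum $V_j(U,\psi(U))$ increases with $U$.

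The critical levels are obtained by matching at the nodes. Given $r>\max\{0,-\psi(0)\}$, start with $s_0^{\rm lo}=-r$ and $j=1$.

1. Put $c_j^{\rm lo}=V_j(w_{j-1},s_{j-1}^{\rm lo})$. If $j<N$ and $c_j^{\rm lo}>V_j(w_j,\psi(w_j))$, let $s_j^{\rm lo}<\psi(w_j)$ solve $V_j(w_j,s)=c_j^{\rm lo}$, and repeat with $j+1$.
2. Otherwise put $J=j$ and $c_J^{\rm up}=\min\{c_J^{\rm lo},V_J(w_J,\psi(w_J))\}$.
3. For $j=J,\dots,1$, let $s_{j-1}^{\rm up}>\psi(w_{j-1})$ solve $V_j(w_{j-1},s)=c_j^{\rm up}$. If $j>1$, put $c_{j-1}^{\rm up}=V_{j-1}(w_{j-1},s_{j-1}^{\rm up})$.

There are fewer than $2N$ roots. Each exists (Appendix C) and is given by the Lambert function, or by a square root if $\lambda_j=0$.

Put $Q^\psi(r)=s_0^{\rm up}$. Let $D^\psi(r)$ consist of the states of $S_\sigma$ such that, for some $j\le J$,

$$w_{j-1}\le U<w_j,\qquad V_j(U,s)<\begin{cases}c_j^{\rm up},& s\ge\psi(U),\\ c_j^{\rm lo},& s<\psi(U).\end{cases} \tag{8}$$

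Once the levels are stored, testing a state takes one evaluation of one $V_j$.

The two halves must be linked, so that later swings are also controlled. For lower polygons $\psi_\pm$, an *inner pair* $(r_+,r_-)$ is one satisfying

$$r_+\le Q^{\psi_+}(r_-),\qquad r_-\le Q^{\psi_-}(r_+). \tag{9}$$

Taking $r_-=Q^{\psi_-}(r_+)$ reduces this to one scalar inequality. For upper polygons $\chi_\pm$, an *outer pair* $(R_+,R_-)$ is defined by the reversed inequalities. The corresponding estimates are

$$\Omega^{\rm in}=\{\text{SEP}\}\cup D^{\psi_+}(r_-)\cup D^{\psi_-}(r_+),$$
$$\Omega^{\rm out}=\{\text{SEP}\}\cup D^{\chi_+}(R_-)\cup D^{\chi_-}(R_+).$$

A standard choice of polygons is as follows. Interpolate $\varphi_\sigma$ linearly in $U$ at the angles

$$\delta_s+(\delta_\sigma-\delta_s)\sin^2\frac{j\pi}{2N},\qquad j=0,\dots,N,$$

and put

$$\eta_N=\frac{2\pi^3(2\gamma+|h|)}{N^2\sqrt{1-m^2}}. \tag{10}$$

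The upper polygon is the interpolant plus $\eta_N$. The lower polygon is the interpolant itself if $|h|<h_c$, and the interpolant minus $\eta_N$ otherwise. Let $\Omega_N^{\rm in}$ and $\Omega_N^{\rm out}$ be the estimates given by the largest inner pair and the smallest outer pair. If there is no inner pair, $\Omega_N^{\rm in}$ is the SEP alone.

**Theorem 1:** *Suppose (2) holds.*

*(a) For any lower polygons with an inner pair, and any upper polygons with an outer pair,*
$$\Omega^{\rm in}\subseteq\Omega\subseteq\Omega^{\rm out}.$$

*(b) A state with $\delta_-<\delta<\delta_+$ converges to $(\delta_s,0)$ if and only if it lies in $\Omega_N^{\rm in}$ for some $N$. Every compact subset of $\Omega$ lies in $\Omega_N^{\rm in}$ for all large $N$.*

*(c) The area of $\Omega_N^{\rm out}\setminus\Omega_N^{\rm in}$ tends to zero. If $|h|<h_c$, it is $O(N^{-2})$, with a constant depending on $m,\gamma,h$.*

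The proof is in Appendices A–D. It is not necessary to know whether the true boundary is a separatrix or a limit cycle, and the rate also holds at the transition between them.

A single line in place of a polygon already gives useful tests. Define a modified kinetic energy

$$K_\lambda(p)=\frac{\lambda p-\ln(1+\lambda p)}{\lambda^2},\qquad K_0(p)=\frac{p^2}{2},$$

with $K_\lambda(p)=+\infty$ if $1+\lambda p\le0$. For $p=s-\psi(U)$ and $\lambda_j\ne0$, (6) can be written as

$$\lambda_j^2V_j=1-(1+\lambda_jp)e^{-\lambda_jp-\lambda_j^2U}. \tag{11}$$

Hence $V_j$ is an increasing function of $U+K_{\lambda_j}(p)$ wherever the latter is finite.

**Theorem 2:** *Suppose (2) holds.*

*(a) Let $h>0$ and $m\ge0$. Define $a\in(0,\pi)$, $\delta_0$, $\delta^*$ and $\lambda$ by*

$$\frac{\sin a}{a}=\sqrt{m^2+\frac{h^2}{\gamma^2}},\quad \delta_0=\arctan\frac{\gamma m}{h},\quad \delta^*=\min\{\delta_0+a,\delta_+\},\quad \lambda=\frac{F(\delta^*)}{U(\delta^*)}.$$

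*A state of $S$ converges to $(\delta_s,0)$ if*

$$W:=U+K_\lambda(y-\lambda U)<U(\delta^*). \tag{12}$$

*(b) Let $|h|<h_c$. A state of $S$ with $\sigma(\delta-\delta_s)>0$ and $\sigma v>0$ does not converge to $(\delta_s,0)$ if*

$$U+K_{\hat\lambda}(v)\ge U_\sigma,\qquad \hat\lambda=\frac{\gamma\cos\delta-h}{\varepsilon(\sin\delta-m)}. \tag{13}$$

The proof is in Appendix E. Negative $m$ in (a) is covered by the symmetry $(\delta,x,m)\mapsto(-\delta,-x,-m)$. Test (13) is the EAC with $v^2/2$ replaced by $K_{\hat\lambda}(v)$, and this change makes it a rigorous test of instability.

## IV. COMPARISON AND AN APPLICATION EXAMPLE

### A. Comparison with Earlier ROA Estimates

By Theorem 1(b), the hierarchy eventually contains every valid compact estimate in $S$, however it was obtained.

Three cells per side already improve strictly on [1] for all parameters in (2). Choose lower polygons that are positive on $(0,V_{\rm cr})$. If $|h|<h_c$, interpolate at $0$, $V_{\rm cr}/2$, $V_{\rm cr}$ and $U_\sigma$. Otherwise $h<0$ and $\varphi_\sigma>0$ on $(0,U_\sigma]$, so a line through the origin with small positive slope will do.

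Put $r_0=\sqrt{2V_{\rm cr}}$. By Appendix C, $D^\psi(r_0)$ is the region under a curve $U=A(s)$ starting at $s=-r_0$. The difference $A-(V_{\rm cr}-s^2/2)$ starts at zero. It is nonnegative where $A\ge V_{\rm cr}$, and has derivative $\psi(A)>0$ where $0<A<V_{\rm cr}$. Therefore $Q^\psi(r_0)>r_0$, the pair $(r_0,r_0)$ is inner, and $\Omega^{\rm in}$ strictly contains $S\cap\{V<V_{\rm cr}\}$.

Near the small-signal limit, even (12) gains an unbounded factor over a whole class of LFs.

**Proposition:** *Fix $0<m<1$ and $\gamma>0$ with $\gamma h_c<1$, and let $h\uparrow h_c$.*

*(a) The area of $\Omega$ is of exact order $h_c-h$, and the fraction of it certified by (12) tends to $3/4$.*

*(b) Let $G(\delta,x,h)$ be smooth near $(\delta_s,0,h_c)$ and a polynomial of degree at most two in $x$. Suppose that, for each $h$ up to and including $h_c$, it has a minimum at the SEP with positive definite Hessian. If $dG/d\tau\le0$ on the component of a sublevel set containing the SEP, that component has area $O((h_c-h)^2)$.*

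The proof is in Appendix F. Part (b) applies to the LF of [1] and to the classical EF.

### B. GSS Assessment After a Voltage Dip

The test case of [1] has $m=0.5$, $\gamma=1.414$ and $h=0.0225$. Two cells per side are used here, with inscribed polygons whose interior nodes are at $\delta=2$ and $\delta=-\pi/2$. All numbers below are rounded, and no proof depends on them.

The slopes are $(1.036,-4.346)$ on $S_+$ and $(1.120,-1.171)$ on $S_-$. The recursion gives $Q^{\psi_+}(3.7)=1.456$ and $Q^{\psi_-}(1.45)=3.77$, so $(1.45,3.7)$ is an inner pair. On the line $\delta=\delta_s$ this certifies $-3.7<x<1.45$, compared with $|x|<1.15$ in [1].

For states of $S_+$ with $y\ge\psi_+$, test (8) compares $U+K_{\lambda_j}(y-\psi_+)$ with $0.548$ in the first cell and $0.663$ in the second. Table I applies it after a voltage dip to 0.2 pu. The clearing states come from Runge–Kutta integration of (1) with $\sin\delta$ replaced by $0.2\sin\delta$.

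TABLE I. STABILITY EVALUATION AT FOUR CLEARING TIMES

| Time/ms | $(\delta,x)$ | Criterion of [1] | Present tests | Simulation in [1] |
|---|---|---|---|---|
| 80 | (1.347, 0.411) | Stable | Stable by (8): 0.24 < 0.548 | Stable |
| 110 | (1.743, 0.548) | Stable | Stable by (8): 0.42 < 0.548 | Stable |
| 130 | (2.046, 0.642) | Not certified | Stable by (8): 0.56 < 0.663 | Stable |
| 140 | (2.211, 0.693) | Not certified | Unstable by (13): 0.69 > 0.663 | Unstable |

The two cases that the criterion of [1] leaves open are both decided.

## V. CONCLUSION

For the second-order GSS model under (2), with initial angles between the adjacent saddles, the sufficient criterion of [1] has been extended to a necessary and sufficient hierarchy of explicit Lyapunov tests. Outer estimates bound the remaining conservativeness, and the undecided area is $O(N^{-2})$ when $|h|<h_c$. For $h\le-h_c$, convergence is proved without a rate. Resynchronization after cycle slips, higher-order models and multi-converter systems are not treated.

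## APPENDIX

### A. The Exact ROA in Terms of Half-Swings

*Trajectories from $\Omega$ stay in $S$.* The equation $dv/d\tau=-F'v-\varepsilon f$ is $2\pi$-periodic in $\delta$. Suppose a trajectory from $\Omega$ meets $\partial S$. By symmetry, assume its last contact is at $\delta_-$, where $v>0$.

Since it started to the right of $\delta_-$, $v$ has a last zero before this contact. Shift the arc from that zero to the contact by a positive multiple of $2\pi$, so that it starts at an angle $d\in[\delta_-,\delta_+)$. The shifted arc has $v>0$ after its start and reaches $\delta_+$. As $v$ leaves zero upward, $f(d)<0$, so $\delta_-<d<\delta_s$.

After its last contact, the original trajectory has $v>0$ until $v$ vanishes or tends to zero, at some angle $d'\in[\delta_s,\delta_+)$. It lies above the shifted arc at $d$ and below it at $d'$. This contradicts uniqueness of solutions.

*Exit speeds.* In $S_\sigma$, $s$ decreases, and $\sigma v$ can vanish only when passing from positive to negative. If a trajectory stays in $S_\sigma$ for all positive or all negative times, then $s$ is bounded, since otherwise $\delta$ would be unbounded. It therefore tends to an equilibrium, which in backward time cannot be the SEP.

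For $z\in S_\sigma$, define the exit speed $P(z)$ as follows:

- $P(z)=r$ if the trajectory leaves $S_\sigma$ through $(U,s)=(0,-r)$;
- $P(z)=0$ if it tends to the SEP within $S_\sigma$;
- $P(z)=\infty$ if it leaves through $\delta=\delta_\sigma$ or tends to the saddle.

By transversality and stability of the SEP, $P$ is continuous where finite. It extends continuously by $P(0,s)=-s$ for $s\le0$. Put $D_\sigma(r)=\{z\in S_\sigma:P(z)<r\}$.

Followed backward, the stable separatrix of the saddle in $S_\sigma$ reaches $U=0$ at some $s=q_\sigma>0$. Let $\bar r_\sigma\ge0$ be the exit speed of the unstable separatrix. For $0<r<\bar r_\sigma$, the backward orbit from $(0,-r)$ is enclosed by these separatrices, so it returns to $U=0$ at some $s=Q_\sigma(r)<q_\sigma$. For $r\ge\bar r_\sigma$ put $Q_\sigma(r)=q_\sigma$.

Since orbits do not cross, $Q_\sigma$ is continuous and nondecreasing on $(0,\infty)$, and for $r,s>0$,

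$$P(0,s)<r\iff s<Q_\sigma(r). \tag{A1}$$

The set $D_\sigma(r)$ lies in $\{-r<s<q_\sigma\}$, so its area $\alpha_\sigma(r)$ in the $(\delta,y)$ plane is finite. This area is continuous in $r>0$, because each set $\{P=r\}$ is one orbit arc.

*Regularity.* The divergence of (3) is $-F'$. For $r<\bar r_\sigma$, Liouville's formula along the half-swing gives

$$Q_\sigma'(r)=\frac{r}{Q_\sigma(r)}\exp\int F'\,d\tau=\frac{r}{Q_\sigma(r)}\exp\int_{-r}^{Q_\sigma(r)}\varphi_\sigma'(U(s))\,ds. \tag{A2}$$

It also shows that $\alpha_\sigma$ has density

$$r\int_0^{t(r)}\exp\Big(\int_0^tF'(\delta(-t'))\,dt'\Big)dt,$$

where $t(r)$ is the duration of the backward arc from $(0,-r)$ in $S_\sigma$.

Suppose $h>-h_c$, so that $F'=-h-h_c<0$ at the saddle. For $r$ in a compact subset of $(0,\infty)$, these arcs spend a bounded time outside a fixed small neighborhood of the saddle. The time inside tends to infinity as $r\uparrow\bar r_\sigma$. Hence the density is locally bounded, and $Q_\sigma'(r)\to0$ as $r\uparrow\bar r_\sigma$. Thus, for $h>-h_c$, $Q_\sigma$ is $C^1$ and $\alpha_\sigma$ is locally Lipschitz.

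*The ROA.* A state on $\delta=\delta_s$ belongs to $\Omega$ exactly when its successive exit speeds are finite and reach or tend to zero. These speeds are monotone in the initial speed, and $\Omega$ is open. So $\Omega$ meets this line in a bounded interval $-\rho_-<y<\rho_+$, and

$$\Omega\cap S_\sigma=D_\sigma(\rho_{-\sigma}),\qquad \rho_\sigma=Q_\sigma(\rho_{-\sigma}). \tag{A3}$$

### B. The Return Map

**Lemma 1:** *Let $T=Q_+\circ Q_-$.*

*(i) If positive numbers satisfy $R_\sigma\ge Q_\sigma(R_{-\sigma})$ for both $\sigma$, then $R_\sigma\ge\rho_\sigma$.*

*(ii) $T(r)>r$ for $0<r<\rho_+$, and $T(r)<r$ for $r>\rho_+$. If $|h|<h_c$, then $T'(\rho_+)<1$.*

*Proof:* By (A1), an entry speed of at least $R_\sigma$ gives an exit speed of at least $R_{-\sigma}$. The speeds then never tend to zero, which proves (i). If $T(r)\le r$, apply (i) to $(r,Q_-(r))$ to get $r\ge\rho_+$. This proves the first claim of (ii).

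If $\rho_{-\sigma}\ge\bar r_\sigma$ for some $\sigma$, then $T$ is constant on $[\rho_+,\infty)$. The other claims follow, since $T$ is $C^1$ when $|h|<h_c$.

Otherwise the orbit through $(\delta_s,\rho_+)$ is closed. As noted in [1], the derivative of $x^2/2+U/\varepsilon$ is $hx^2-\gamma f^2$. A closed orbit therefore requires $h>0$, so both profiles are strictly concave.

Let $M_\sigma$ be the largest value of $U$ on this orbit in $S_\sigma$. The first claim gives $T'(\rho_+)\le1$. Both half-swings have $s$-length $\rho_++\rho_-$, so (A2) and concavity give

$$0\ge\ln T'(\rho_+)>(\rho_++\rho_-)\,[\varphi_+'(M_+)+\varphi_-'(M_-)].$$

Choose $\ell$ with $\varphi_\sigma'(M_\sigma)<\sigma\ell$ for both $\sigma$. Then there are levels $B_\sigma\in(0,M_\sigma)$ with $\varphi_\sigma'(B_\sigma)=\sigma\ell$. For half-swings with $r<\bar r_\sigma$ that rise above $B_\sigma$, put

$$I_\sigma(r)=\int_{-r}^{Q_\sigma(r)}[\varphi_\sigma'(U(s))-\sigma\ell]\,ds.$$

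This function is strictly decreasing. Indeed, each of the two arcs below $B_\sigma$ contributes

$$\int_0^{B_\sigma}\frac{\varphi_\sigma'(U)-\sigma\ell}{|s-\varphi_\sigma(U)|}\,dU,$$

where the numerator is positive and the denominator increases with $r$. Above $B_\sigma$ the integrand of $I_\sigma$ is negative. It decreases as $r$ increases, while its interval of integration grows.

Put $I(r)=I_-(r)+I_+(Q_-(r))$ and $\kappa(r)=\int_0^rte^{-\ell t}dt$. By (A2),

$$(\kappa\circ T)'(r)=\kappa'(r)\,e^{I(r)}. \tag{A4}$$

This holds from slightly below $\rho_+$ until one half-swing reaches a separatrix, after which $T$ is constant.

Now $I(\rho_+)=\ln T'(\rho_+)\le0$. If equality held, $I$ would be positive just below $\rho_+$, and integrating (A4) would give $T(r)<r$ there. This is impossible, so $T'(\rho_+)<1$. Hence $I<0$ to the right of $\rho_+$, and integrating (A4) gives $T(r)<r$ for all $r>\rho_+$. ∎

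### C. Comparison and Proof of Theorem 1(a)

For a polygon $\psi$, define its *arch* by

$$A'(s)=\psi(A)-s,\qquad A(-r)=0,$$

except that $A$ is held at $U_\sigma$, if it gets there, until $s=\psi(U_\sigma)$. At every zero of $\psi(A)-s$, this quantity has derivative $-1$. So $A$ rises, possibly rests at $U_\sigma$, and then falls. It returns to zero because $\psi$ is bounded.

By the calculation in (7), $V_j$ is constant on the rising part of the arch in cell $j$, and also on the falling part. The rising part reaches $w_j$ with positive slope exactly when its level exceeds $V_j(w_j,\psi(w_j))$. Steps 1–3 therefore list the node crossings of the arch, so their roots exist, and the arch ends at $Q^\psi(r)$. The monotonicity properties of $V_j$ then give

$$D^\psi(r)=\{(U,s)\in S_\sigma:\ -r<s<Q^\psi(r),\ U<A(s)\}.$$

The arches are nested and uniformly bounded on the right, so $Q^\psi$ is nondecreasing and bounded.

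**Lemma 2:** *For a lower polygon, $D^\psi(r)\subseteq D_\sigma(r)$ and $Q^\psi(r)\le Q_\sigma(r)$. For an upper polygon both relations are reversed.*

*Proof:* Write the forward half-swing from $z=(U_0,s_0)$ as $U(s)$, $s_*<s\le s_0$. Its limit $U(s_*)$ is $0$ or $U_\sigma$. Put $d=A-U$, and let $\Lambda$ be a Lipschitz constant of $\psi$.

Let $\psi$ be lower and $z\in D^\psi(r)$. Then $d(s_0)>0$. Also $d'\le\psi(A)-\psi(U)\le\Lambda|d|$, including where $A$ is held. By Gronwall's inequality, $d$ stays positive as $s$ decreases to $\max\{s_*,-r\}$. Since $A(-r)=0$, it follows that $s_*>-r$ and $U(s_*)<U_\sigma$. Thus $P(z)=-s_*<r$.

Let $\psi$ be upper and $P(z)<r$. Then $-r<s_*\le0\le\psi(0)<Q^\psi(r)$, so $d(s_*)>0$. Where $A$ is held, $d>0$ automatically. Elsewhere $d'\ge-\Lambda|d|$. So $d$ stays positive as $s$ increases to $\min\{s_0,Q^\psi(r)\}$. Since $A(Q^\psi(r))=0$, this gives $z\in D^\psi(r)$.

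The claims about $Q^\psi$ follow from (A1) by taking $U_0=0$. ∎

For an inner pair, Lemma 2 gives $r_+\le T(r_+)$. By Lemma 1(ii), $r_+\le\rho_+$, and then $r_-\le Q_-(\rho_+)=\rho_-$. For an outer pair, Lemmas 2 and 1(i) give $R_\sigma\ge\rho_\sigma$. Lemma 2 and (A3) now prove Theorem 1(a).

By monotonicity, the componentwise supremum of the inner pairs is inner, and the infimum of the outer pairs is outer. Outer pairs exist because $Q^\chi$ is bounded. The extremal pairs of Section III are therefore well defined.

### D. Proof of Theorem 1(b) and (c)

*Interpolation error.* Put $L=|\delta_\sigma-\delta_s|<2\pi$ and $\xi=|\delta-\delta_s|=L\sin^2(\theta/2)$, with $0\le\theta\le\pi$. The function $\ln(\sin t/t)$ is concave on $[0,\pi)$ and vanishes at zero, so it is subadditive. As $\sin(L/2)=\sqrt{1-m^2}$,

$$|f|=2\sin\frac\xi2\sin\frac{L-\xi}2\ \ge\ \sqrt{1-m^2}\,\frac{\xi(L-\xi)}L=\sqrt{1-m^2}\,\frac L4\sin^2\theta.$$

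By the Green's function formula, the interpolation error on cell $j$ is at most

$$\int_{w_{j-1}}^{w_j}\min\{U-w_{j-1},\,w_j-U\}\,|\varphi_\sigma''|\,dU.$$

For the end cells, apply the formula on smaller intervals and pass to the limit.

Both $|f|$ and $\sin\theta$ decrease toward the nearer end of $[0,L]$. Measuring in that direction bounds the minimum by $\varepsilon|f|(L/2)(\pi/N)\sin\theta$. By (5),

$$|\varphi_\sigma''|\,dU\le\frac{2\gamma+|h|}{\varepsilon f^2}\,\frac L2\sin\theta\,d\theta.$$

Each cell has $\theta$-length $\pi/N$, so the error is at most

$$\frac{(2\gamma+|h|)L\pi^2}{N^2\sqrt{1-m^2}}\le\eta_N.$$

Together with concavity when $|h|<h_c$, this shows that the standard polygons satisfy $\psi\le\varphi_\sigma\le\chi=\psi+\eta$, with $\eta\le2\eta_N$.

*Translation of arches.* The arch of $\chi$ with parameter $r$ is the arch of $\psi$ with parameter $r+\eta$, translated by $\eta$ in $s$. This translation preserves area. For $r>\eta$, Lemma 2 therefore gives

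$$Q^\psi(r)\ge Q_\sigma(r-\eta)-\eta,\qquad Q^\chi(r)\le Q_\sigma(r+\eta)+\eta, \tag{A5}$$

$$\operatorname{area}D^\psi(r)\ge\alpha_\sigma(r-\eta),\qquad \operatorname{area}D^\chi(r)\le\alpha_\sigma(r+\eta). \tag{A6}$$

*Convergence of the pairs.* Fix a small $t>0$. Put $r_+=\rho_+-t$ and $r_-=Q^{\psi_-}(r_+)$. Likewise put $R_+=\rho_++t$ and $R_-=Q^{\chi_-}(R_+)$. For small $\eta$, (A5) gives

$$Q^{\psi_+}(r_-)\ge Q_+\big(Q_-(r_+-\eta)-2\eta\big)-\eta,$$
$$Q^{\chi_+}(R_-)\le Q_+\big(Q_-(R_++\eta)+2\eta\big)+\eta.$$

As $\eta\to0$, the right sides tend to $T(r_+)>r_+$ and $T(R_+)<R_+$. The two pairs are therefore inner and outer for all large $N$. Since $t$ is arbitrary, both extremal pairs tend to $(\rho_+,\rho_-)$.

If $|h|<h_c$, the right sides equal $T(r_+)+O(\eta)$ and $T(R_+)+O(\eta)$, uniformly for small $t$. Since $T'(\rho_+)<1$, one may take $t=C\eta$ with a large fixed $C$. The extremal pairs are then within $O(\eta)$ of $(\rho_+,\rho_-)$.

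Part (c) follows from (A3), (A6) and the continuity of $\alpha_\sigma$, or its local Lipschitz continuity when $|h|<h_c$.

*Compact subsets.* Let $Z\subset\Omega$ be compact, and take a compact neighborhood of $Z$ in $\Omega$. On its part in $S_\sigma$, $P$ is bounded by a number smaller than $\rho_{-\sigma}$. Let $(r_+,r_-)$ now be the largest inner pair. For all large $N$, every $(U,s)\in Z\cap S_\sigma$ satisfies

$$(U,s+\eta)\in D_\sigma(r_{-\sigma}-\eta)\subseteq D^{\chi_\sigma}(r_{-\sigma}-\eta).$$

Translating back gives $(U,s)\in D^{\psi_\sigma}(r_{-\sigma})$. Together with part (a), this proves (b). ∎

### E. Proof of Theorem 2

(a) Put $U^*=U(\delta^*)$. Since $m\ge0$, one has $\delta_0\ge\delta_s$ and $0<U^*\le U_+\le U_-$.

A zero of $\varphi_++\varphi_-$ in $(0,U^*)$ would give two angles $c\pm b$ in the strip with equal $U$ and equal $F$, where $0<b<\pi$ and $c+b<\delta^*$. These equalities read

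$$\sin c\,\sin b=mb,\qquad \gamma\cos c\,\sin b=hb. \tag{A7}$$

They force $b=a$ and $\cos c>0$. As $|c|<3\pi/2$, also $c=\delta_0$, contradicting $c+b<\delta^*$.

The sum $\varphi_++\varphi_-$ is positive near zero, so it is nonnegative at $U^*$. Thus $\varphi_\sigma(U^*)\ge\sigma\lambda U^*$ for both $\sigma$. Strict concavity gives $\varphi_\sigma(U)>\sigma\lambda U$ on $(0,U^*)$. Hence, on the set (12),

$$\frac{dW}{d\tau}=-\frac{\varepsilon f\,(F-\lambda U)}{1+\lambda(y-\lambda U)} \tag{A8}$$

is negative unless $\delta=\delta_s$. The closed sublevel sets of $W$ in $S$ below $U^*$ are compact, so LaSalle's principle gives convergence to the SEP.

(b) The tangent $\chi$ to $\varphi_\sigma$ at the given value of $U$ is an upper polygon with one cell. Its slope is $\sigma\hat\lambda$, and at the given state $s-\chi=\sigma v>0$. If the state were in $\Omega$, then (A3) and Lemma 2 would give

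$$V_1(U,s)<c_1^{\rm up}\le V_1(U_\sigma,\chi(U_\sigma)).$$

By (11), or directly if $\hat\lambda=0$, this means $U+K_{\sigma\hat\lambda}(\sigma v)<U_\sigma$. Since $K_{\sigma\hat\lambda}(\sigma v)=K_{\hat\lambda}(v)$, it contradicts (13). ∎

### F. Proof of the Proposition

(a) Put $u=\delta-\delta_s$ and $\omega^2=(1-\gamma h_c)\sqrt{1-m^2}$. By their definitions, $a^2$ is of exact order $h_c-h$, and $\delta_0-\delta_s=O(a^2)$. Near the limit $\delta^*=\delta_0+a$, so by (A7) the function $F-\lambda U$ vanishes at $\delta_s$ and at $\delta_0\pm a$.

Rolle's theorem gives $\lambda\to\lambda_0=-\gamma m/\omega^2\ne0$. The third derivative of $F-\lambda U$ at $\delta_s$ then tends to $-\gamma/\sqrt{1-m^2}$. Uniformly for $u=O(a)$,

$$F-\lambda U=-\frac{\gamma}{6\sqrt{1-m^2}}\,u(u^2-a^2)+o(a^3).$$

Fix $\beta>0$ and put $r=\beta\omega a$. Along the turn from $(\delta_s,T(r))$ to $(\delta_s,r)$, linearization gives $u=\beta a\sin\omega\tau+o(a)$. By (A8), the change of $W$ over this turn is

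$$Ca^4\beta^2(3\beta^2-4)+o(a^4),$$

where $C>0$ is fixed. Since $W$ increases with $y>0$ on $\delta=\delta_s$, Lemma 1(ii) gives $\rho_+/(\omega a)\to2/\sqrt3$.

After scaling by $1/a$, the ROA therefore tends to the ellipse $u^2+y^2/\omega^2<4/3$. The set (12) tends to $u^2+y^2/\omega^2<1$. This proves (a).

(b) Normalize $G$ to vanish at the SEP, and expand it in $(u,y)$ at $h=h_c$. Let $G_2$ be its quadratic part. The linearized flow is a rotation along ellipses, with derivative $\mathcal L=y\,\partial_u-\omega^2u\,\partial_y$.

Suppose $\mathcal LG_2\not\equiv0$. Its mean over each rotation is zero, so it is positive in some direction. For $h$ near $h_c$, $dG/d\tau$ is then positive arbitrarily close to the SEP, and no neighborhood is certified.

Otherwise $G_2=k(y^2+\omega^2u^2)/2$ for some $k>0$. Consider $W_0=U+K_{\lambda_0}(y-\lambda_0U)$ at $h=h_c$. Its quadratic part is $G_2/k$, and its derivative is $O(u^4)$ by (A8). It contains the term $-\lambda_0y^3/3$, whereas $G$ has no $y^3$ term. So $G-kW_0$ begins with a nonzero cubic form $H$.

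An odd function that is constant on centered ellipses vanishes, so $\mathcal LH\not\equiv0$. Being odd, $\mathcal LH$ is positive at some unit vector $z_0$. By smoothness in $h$, there is a constant $C$ such that, for small $t>0$ and $h$ near $h_c$,

$$\frac{dG}{d\tau}(tz_0)\ge-C(h_c-h)t^2+\frac{t^3}{C}.$$

This is positive at $t=2C^2(h_c-h)$, so the certified component omits that point. Since $G=O(t^2)$ on the segment from the SEP to $tz_0$, the level of the component is $O(t^2)$. By positive definiteness of the Hessian, its area is $O(t^2)=O((h_c-h)^2)$. ∎
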